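# Robust Optimization and Bounded-Depth Games with Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many noisy samples are needed to find an input whose value stays high under an adversarial perturbation, when the objective is drawn from a Matérn-$\nu$ Gaussian process on $[0,1]^p$. The existing guarantee for accuracy $\eta$ is about $\eta^{-2-p/\nu}$ samples, which is enough to learn the entire function. We prove that $\eta^{-2}$ samples suffice up to logarithmic factors, for every $p$, every $\nu$, and every family of perturbation sets with polynomial covering numbers. The same rate holds for all games of polynomial size in which the learner and the adversary alternate a fixed number of times. The proof rests on an analogue of Håstad's switching lemma for Gaussian fields. We also show that the rate $\eta^{-2}$ cannot be improved in general, and that at logarithmic depth the exponent again grows linearly with the dimension.

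## 1 Introduction

Gaussian process (GP) models are a standard tool for optimizing an unknown function from a few noisy evaluations. The input that is eventually deployed often differs from the one that was recommended, for instance because of manufacturing tolerances. Bogunovic, Scarlett, Jegelka and Cevher [1] modeled this by letting an adversary move the recommended point within a known set. They analyzed their StableOpt algorithm for functions in a reproducing kernel Hilbert space (RKHS). They also extended the guarantee to functions drawn from a GP prior, a problem they named *adversarially robust Bayesian optimization*.

For a Matérn prior, that guarantee is no better than the cost of estimating the function uniformly. One might expect this to be unavoidable. To accept a point, the learner has to exclude a narrow valley throughout its perturbation set. To reject the other points, it has to find a valley in each of theirs.

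In this paper, we show that up to logarithmic factors, the problem is no harder than estimating a single number. This remains true when the perturbation sets overlap arbitrarily, and when the two players respond to each other several times.

**Related work.** Over a Matérn RKHS ball, the robust problem has sample complexity $\eta^{-2-p/\nu}$ up to logarithms; see [1, 2] for lower bounds and [3] for the upper bound. Under a GP prior, the best guarantee we know of has the same order. It combines [1] with bounds on the information gain [4, 5, 8].

Faster Bayesian rates are known when there is no adversary. Cumulative regret $\widetilde O(\sqrt T)$ was obtained for smooth one-dimensional processes [6], for Brownian motion [7], and for Matérn priors with $\nu>2$ [8, 9]. These analyses use the fact that the near-maximizers of $f$ occupy a small region. Max-min problems have also been studied with finitely many arms [10, 11, 12] and with GP payoffs [13], with guarantees in terms of instance gaps or the number of arms.

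Several of our tools come from elsewhere. Lemma 1 is modeled on Håstad's switching lemma [14], and its proof is in the spirit of Razborov's encoding argument [15]. It uses the exponential mechanism [16] to make a search stable. Our algorithm adapts the argument of Blum and Impagliazzo [17] that opposing certificates must intersect. The deep-game lower bound uses random monotone formulas as in [18] and the noise sensitivity of recursive majority [19].

**Contributions.** We give an algorithm, CertOpt, that solves any fixed-depth game of size $N$ with Matérn payoffs using $\eta^{-2}\,\mathrm{polylog}(N/\eta)$ samples. For adversarially robust Bayesian optimization, this improves the regret after $T$ samples from $\widetilde O(T^{-\nu/(2\nu+p)})$ to $\widetilde O(T^{-1/2})$. We prove a lower bound that matches this up to logarithms for Euclidean perturbations and $\nu>1$, and we show that a restriction on the depth is necessary. Finally, we apply the upper bound to multi-stage, risk-averse and mixed-strategy formulations.

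## 2 Problem Setup

**Model.** Let $D=[0,1]^p$ and $f\sim\mathrm{GP}(0,k)$, where $k$ is a known Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$. At time $t$ the learner chooses $x_t\in D$ and observes $y_t=f(x_t)+z_t$, with independent noise $z_t\sim\mathcal N(0,\sigma^2)$. Probabilities are taken over $f$, the noise and the algorithm. Unless stated otherwise, constants $c,C,C_0,C_1$ depend only on $p$ and $k$. The notation $\widetilde O$ hides powers of logarithms, whose exponents may depend on $p$ and $\nu$.

**Optimization goal.** Following [1], a known function $d$ and a parameter $\epsilon$ define perturbation sets $S(x)=\{x'\in D:d(x,x')\le\epsilon\}$, which we assume to be nonempty. After $T$ samples the learner reports a point $x^{(T)}$, which is judged by the $\epsilon$-regret
$$r_\epsilon(x)=\sup_{x'\in D}\ \inf_{S(x')}f-\inf_{S(x)}f .$$

**Games.** We treat this as the depth-two case of a more general problem. A *game* of depth $L$ and size $N$ is a directed graph with at most $N$ nodes, arranged in levels $0,\dots,L$.

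- Each node $u$ at level $0$ is a *leaf*. It has a known location $x_u\in D$ and a known reward $b_u\in\mathbb R$. We write $X$ for the set of leaf locations.
- Each node at level $\ell\ge1$ has one or more children at level $\ell-1$. Children may be shared.
- Level $L$ consists of a single max node, the *root*, and the levels $L,L-1,\dots,1$ alternate between max and min.

For $g:X\to\mathbb R$, a leaf has value $V_u(g)=g(x_u)+b_u$. Any other node takes the maximum or minimum of its children's values. We write $V$ for the value of the root. Each $V_u$ is nondecreasing in $g$ and satisfies $V_u(g+a)=V_u(g)+a$ for constants $a$. The children of the root are called *moves*, and a move $v$ is *$\eta$-optimal* if $V_v(f)\ge V(f)-\eta$.

**Failure of localization.** The arguments used without an adversary do not carry over. A perturbation set typically has constant volume, so locating the best $x$ does not confine the samples to a small region. The robust objective can also be flat on open sets: this happens when the minimum over a ball is attained only in its interior. We therefore make no attempt to bound the set of near-optimal decisions. We bound the amount of information needed to *prove* what the value is.

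## 3 Proposed Algorithm and Theory

Fix a game, an accuracy $\eta$ and a failure probability $\xi$. With $C_0$ sufficiently large, set
$$\alpha=\frac{\eta}{6\lceil\log_2N\rceil},\qquad A=\Big\lceil C_0\Big(L+\log\frac{N}{\alpha\xi}\Big)\Big\rceil,\qquad \kappa=1+\frac{5Lp}{\nu}.$$
For $j\ge0$, define
$$K_j=A^{(L+3)j},\qquad \rho_j=\alpha K_j^{\kappa},\qquad m_j=2\cdot3^pK_j .$$
For $j\geq1$, let $h_j$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $h_j^\nu\ge\rho_jK_j^{10L}$, or $1$ if there is none. Let $J$ be the first index with $h_J=1$.

Partition $D$ into cubes of side $h_j$, called *$j$-cells*. To *refine* a $j$-cell is to sample it, using the design in Lemma 2, so that the posterior standard deviation on it is at most $\rho_{j-1}/A$.

A *certificate* for $g:X\to\mathbb R$ is a sequence $F_1,\dots,F_J$ in which $F_j$ is a union of at most $m_j$ $j$-cells, $F_J=D$, and
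$$V(g-r)\ge V(g)-\alpha,\qquad V(g+r)\le V(g)+\alpha,\qquad\text{where } r=\sum_{j=1}^J\rho_j\mathbf 1_{D\setminus F_j}.\tag{1}$$
In words, the value is determined by accurate knowledge of $g$ on a few small cells and progressively rougher knowledge on larger ones.

> **Algorithm 1** (Value estimation in CertOpt)
>
> For $i=1,\dots,n$, where $n=8Jm_J+1$:
> 1. Draw $g_i:X\to\mathbb R$ from the current posterior of $f$.
> 2. Find a certificate for $g_i$. If none is found, go to the next iteration.
> 3. Select each scale $j\le J$ independently with probability $m_j/m_J$. Abort if some $j$ has now been selected more than $18Jm_j$ times.
> 4. For each selected $j$, refine all unrefined $j$-cells of the certificate.
>
> Return the median of $V(g_1),\dots,V(g_n)$.

To choose a move, CertOpt splits the remaining moves into two halves. It runs Algorithm 1 afresh on the game restricted to each half, keeps the half with the larger estimate, and repeats until one move is left.

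### 3.1 Upper bound on the sample complexity

**Theorem 1.** (Upper Bound) *Fix $p\ge1$, $\nu>0$ and $\eta,\xi\in(0,\frac12)$. For any game of depth $L$ and size $N$, CertOpt takes at most*
$$T=\frac{1+\sigma^2}{\eta^2}\Big(L+\log\frac{N}{\eta\xi}\Big)^{CL^2}$$
*samples, and returns an $\eta$-optimal move with probability at least $1-\xi$. The same guarantee holds for estimating $V(f)$ to within $\eta$.*

No assumption is made on the locations, the rewards, the overlaps or the gaps between values. For fixed $L$, the algorithm can be implemented with polynomially many operations in $N$, $1/\eta$ and $\log(1/\xi)$. All proofs are in the supplementary material.

**Corollary 1.** *Let $\mathcal C(\delta)$ be the $\delta$-covering number of $\{S(x):x\in D\}$ in Hausdorff distance, and suppose that $\log\mathcal C(\delta)\le\mathrm{polylog}(1/\delta)$. Then $r_\epsilon(x^{(T)})\le\eta$ can be achieved with probability $1-\xi$ using*
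$$T=(1+\sigma^2)\,\eta^{-2}\,\mathrm{polylog}\frac1{\eta\xi}$$
*samples, and $\mathbb E[r_\epsilon(x^{(T)})]=\widetilde O(T^{-1/2})$ is achievable. The hypothesis holds whenever $d$ is induced by a norm.*

The main step is the following structural result, which does not involve sampling.

**Lemma 1.** (Switching Lemma) *Fix a game of depth $L$ and size $N$, a threshold $\theta\in\mathbb R$ and $h\in(0,1]$. Let $\Gamma\ge A$ be positive integers, set $K=\Gamma A^{L+1}$, and suppose that $A\ge C_1\log(NK)$, where $C_1$ is sufficiently large. With probability at least $1-e^{-\Gamma}$, there is a set $H\subseteq X$ with $|H|\le K$ and the following property. If $g=f$ within $\ell_\infty$-distance $h$ of $H$, and $|g-f|\le h^\nu K^{-10L}$ elsewhere, then*
$$\mathbf 1\{V(g)\ge\theta\}=\mathbf 1\{V(f)\ge\theta\}.$$

The event $\{V(f)\ge\theta\}$ is computed by a bounded-depth Boolean circuit. Rough knowledge of $f$ fixes most of its inputs, much as a random restriction does. The classical lemma does not apply, however, because the inputs are strongly dependent and the same function value may be compared with many thresholds. Our proof replaces independence by Cameron–Martin shifts.

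### 3.2 Lower bounds on the sample complexity

**Theorem 2.** (Lower Bound) *Let $\nu>1$, $d(x,x')=\|x-x'\|_2$ and $\epsilon\in(0,\frac12)$. There is $c>0$, depending also on $\epsilon$, such that for $\eta\le c$, any algorithm achieving $r_\epsilon(x^{(T)})\le\eta$ with probability $1-c$ has $T\ge c\sigma^2/\eta^2$. For estimating $V(f)$ to within $\eta$, the same bound holds for every game and every $\nu>0$.*

For Euclidean perturbations, $\nu>1$ and fixed $\sigma>0$, the optimal expected $\epsilon$-regret is therefore $T^{-1/2}$ up to logarithmic factors, in every dimension.

**Theorem 3.** (Lower Bound for Deep Games) *Let $p>10\nu$. For all sufficiently small $\eta$, there is a game of depth $O(\log\frac1\eta)$ and size $\eta^{-O(1)}$ in which finding an $\eta$-optimal move with probability $\frac12$ requires*
$$T\ge(1/\eta)^{\frac{p}{5\nu}-2},$$
*even if $\sigma=0$.*

For large $p$, Theorem 1 therefore cannot hold uniformly in the depth. Some dependence on the size is also necessary. Indeed, taking the maximizer's complete strategies as moves turns this game into a much larger game of depth two.

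## 4 Variations of CertOpt

In each setting below, $f$ has a Matérn prior on the joint space of all its arguments. Details are given in Appendix B.

**Unknown parameters, robust estimation and groups.** These three variations from [1] have perturbation sets with polynomial covering numbers, so each needs only $\widetilde O(\eta^{-2})$ samples.

**Robust optimization with recourse.** Suppose the learner can adjust its decision after seeing part of the perturbation, as in
$$\max_{x_1}\min_{\theta_1}\max_{x_2}\min_{\theta_2}f(x_1,\theta_1,x_2,\theta_2).$$
For any fixed number of stages, an $\eta$-optimal first decision can be found with $\widetilde O(\eta^{-2})$ samples.

**Risk measures and distributional robustness.** Suppose a decision $x$ is scored by $\Phi(f(x,\theta_1),\dots,f(x,\theta_m))$, where $\Phi$ is known, is nondecreasing, and commutes with adding a constant. This includes value-at-risk [21], conditional value-at-risk, and the worst-case expectation over any ambiguity set [20]. Then $\eta^{-2}\,\mathrm{poly}(m,\log\frac1{\eta\xi})$ samples suffice.

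**Mixed strategies.** The same bound holds for finding a randomized decision that is $\eta$-optimal against the worst of $m$ parameter values, the objective studied in [22].

## 5 Conclusion

Under a Matérn prior, an adversary with a bounded number of turns does not change the exponent of the sample complexity from that of estimating one number. An adversary with logarithmically many turns does.

The logarithmic factors in Theorem 1 are large and their exponents depend on $p/\nu$, so CertOpt is not intended as a practical method. We do not know whether StableOpt itself attains the same rate. The critical depth is also open. For polynomial size, Theorem 1 gives $\eta^{-2-o(1)}$ when $L^2=o(\log\frac1\eta/\log\log\frac1\eta)$, whereas Theorem 3 uses $L$ of order $\log\frac1\eta$.

# Supplementary Material

## A Proofs of Theoretical Results

### A.1 Preliminaries

We write $\|\cdot\|_k$ for the RKHS norm, and use the following standard facts [23, 24].

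- **(F1)** The spectral density of $k$ is comparable to $(1+\|\omega\|^2)^{-\nu-p/2}$. Consequently, $\|\varphi|_D\|_k\le C\|\varphi\|_{H^{\nu+p/2}(\mathbb R^p)}$.
- **(F2)** (Cameron–Martin) For $\varphi$ in the RKHS, there is a variable $I(\varphi)\sim\mathcal N(0,\|\varphi\|_k^2)$, linear in $\varphi$ and determined by $f$, such that for all measurable $G\ge0$,
$$\mathbb E\big[G(f-\varphi)\,e^{I(\varphi)-\|\varphi\|_k^2/2}\big]=\mathbb E[G(f)].$$
- **(F3)** For $0<a<\min(\nu,1)$, the $a$-Hölder norm of $f$ has finite moments. If $\nu>1$, then $f\in C^1(D)$ almost surely, and every $C^1$-neighborhood of an RKHS element has positive probability.

We bound fractional Sobolev norms by interpolation: $\|\varphi\|_{H^s}\le\|\varphi\|_{L^2}^{1-s/m}\|\varphi\|_{H^m}^{s/m}$ for an integer $m\ge s$.

**Lemma 2.** *For any cube in $D$ of side $h$ and any $s\in(0,1]$, there is a design of at most $C(1+h^\nu/s)^{p/\nu}(1+\sigma^2/s^2)$ samples after which the posterior standard deviation on the cube is at most $s$, whatever other samples are taken.*

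*Proof.* Divide the cube into subcubes of side $b\le cs^{1/\nu}$. On each one, use tensor Lagrange interpolation with $m=\lfloor\nu\rfloor+1$ equally spaced nodes per axis. The weights are bounded by a constant, and polynomials of degree less than $m$ are reproduced. The interpolation error for $x\mapsto e^{i\omega\cdot x}$ is therefore at most $C\min(1,b\|\omega\|)^m$. By (F1), the interpolation error for $f$ has variance at most
$$C\int\min(1,b\|\omega\|)^{2m}\,\|\omega\|^{-2\nu-p}\,d\omega\le Cb^{2\nu}.$$
Sampling each node $\lceil 1+C\sigma^2/s^2\rceil$ times gives a linear predictor with mean squared error at most $s^2$. The posterior variance is the least such error for the realized design. ∎

### A.2 Proof of Lemma 1 (switching lemma)

#### A.2.1 Reduction to losing positions

Subtracting $\theta$ from all rewards, we may take $\theta=0$. In this proof the root may be a max node or a min node. Set $e_\ell=+1$ on max levels, $e_\ell=-1$ on min levels, and $e_0=-e_1$.

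Call a node $u$ at level $\ell$ *losing at $g$* if either $e_\ell=+1$ and $V_u(g)<0$, or $e_\ell=-1$ and $V_u(g)\ge0$. Two properties follow from the definition:

- A non-leaf node is losing if and only if none of its children is losing.
- If $u$ is losing at $g$ and $e_\ell(g'-g)\le0$, then $u$ is losing at $g'$.

For $H\subseteq X$ and $0\le\ell\le L$, define
$$\chi_\ell=\mathbf 1\{\mathrm{dist}_\infty(\cdot,H)>\ell h/L\},\qquad\tau_\ell=h^\nu K^{-4\ell-2},\qquad R_\ell=A\tau_\ell .$$

**Claim.** *Let $K\ge\Gamma A^L$ and $\Gamma\ge A\ge\frac12C_1\log(NK)$. Outside an event of probability $\frac12e^{-\Gamma}$, if the root is losing at $f$, then it is losing at $f+e_L\tau_L\chi_L$ for some $H$ with $|H|\le K$.*

Applied to the given game, the claim covers the case $V(f)<0$. For the case $V(f)\ge0$, apply it after placing a min node above the root. Since $4(L+1)+2\le10L$, the lemma follows.

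#### A.2.2 A randomized search

We construct $H$ by a recursive procedure that has access to $f$. The set $H$ is global and initially empty, and $\chi_\ell$ always refers to its current value.

A *call* $(u,w)$ consists of a node $u$ and a function $w:X\to\mathbb R$. The first call is $(\text{root},0)$. If $u$ is a leaf, the call adds $x_u$ to $H$ and ends. If $u$ is at level $\ell\ge1$, the call repeats the following *step*.

1. For each child $v$, compute
$$s_v=\inf\{s\in[0,R_\ell]:\ v\text{ is losing at }f+w+e_\ell s\chi_\ell\},$$
with $s_v=R_\ell$ if the set is empty. Let $Z=\sum_ve^{-s_v/\tau_\ell}$.
2. Draw $v$ with probability $e^{-s_v/\tau_\ell}/Z$. Let $s$ be $s_v$ plus an independent exponential variable of mean $\tau_\ell$.
3. If $s\ge R_\ell$, *stop*, which ends the call. Otherwise *descend*, by executing the call $(v,\,w+e_\ell s\chi_\ell)$.

Write $\deg u$ for the number of children of $u$. The probability of stopping, and the density of a descent $(v,s)$ with $0<s<R_\ell$, are respectively
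$$\frac{e^{-A}\deg u}{Z}\qquad\text{and}\qquad\frac{e^{-s/\tau_\ell}}{\tau_\ell Z}\,\mathbf 1\{v\text{ is losing at }f+w+e_\ell s\chi_\ell\}.\tag{2}$$
In particular, if the root is losing at $f$, then almost surely $u$ is losing at $f+w$ in every call $(u,w)$.

A completed call $(u,w)$ at level $\ell\ge1$ has *margin* $a\ge 0$ if $u$ is losing at $f+w+e_\ell a\chi_\ell$, where $\chi_\ell$ is taken at the time of its stop. The stop is *safe* if the call has margin $\tau_\ell$. If stopping would be unsafe, then some child has $s_v\le\tau_\ell$, so $Z\ge e^{-1}$. Each step therefore makes an unsafe stop with probability at most $Ne^{1-A}\le1/(4K)$.

Give level $\ell$ a budget of $M_\ell=2\Gamma A^{L-\ell}$ descents, counted over all its calls. A descent that exceeds this budget is an *overflow*. Every stop except the root's ends a call opened by a descent. A run without overflow thus has at most $4M_1+1<K$ steps, and it yields $|H|\le K$.

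Let $E_\ell$ be the event that the root is losing at $f$, the first overflow occurs at level $\ell$, and all earlier stops are safe. We will show that
$$\mathbb P[E_\ell]\le3Ke^{-3M_\ell/4}.\tag{3}$$
Since $M_\ell\ge2\Gamma$, Markov's inequality then gives $\mathbb P[\bigcup_\ell E_\ell\mid f]\le\frac14$ outside an event of probability $12KLe^{-3\Gamma/2}\le\frac12e^{-\Gamma}$. For any such $f$ with a losing root, the search ends safely and without overflow with probability at least $\frac12$. This proves the claim.

#### A.2.3 Removing the higher levels

Fix $\ell$. A *history* $\mathfrak h$ is a finite sequence of step outcomes. It determines $H$, all calls made so far, and the node that takes the next step. Let $\mathcal H_j$ be the set of histories that have no overflow, contain exactly $j$ descents at level $\ell$, and are followed by a step at level $\ell$. Any run has at most $K$ prefixes in $\mathcal H_j$.

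Define the *blind search* by changing the steps at levels above $\ell$. Such a step, at level $\ell'$, stops with probability $\frac12$. Otherwise it descends to a uniform child, with $s$ uniform on $(0,R_{\ell'})$. Let $\pi(\mathfrak h\mid f)$ be the density with which the blind search begins with $\mathfrak h$. It is the product of the factors (2) at levels at most $\ell$ and of factors that do not depend on $f$.

The descent density (2) at level $\ell'$ is at most $1/\tau_{\ell'}$. Each true factor is therefore at most $2NA$ times the corresponding blind factor. A history in $\mathcal H_j$ has at most $2\sum_{\ell'>\ell}M_{\ell'}\le4M_\ell/A$ steps above level $\ell$, so its true density is at most
$$(2NA)^{4M_\ell/A}\,\pi(\mathfrak h\mid f)\le e^{M_\ell/4}\,\pi(\mathfrak h\mid f).\tag{4}$$

Set $\lambda=K^3\tau_\ell=\tau_{\ell-1}/K$. A history is *$j$-sound for $f$* if:

1. every descent at level $\ell$ was made in a call $(u,w)$ with $u$ losing at $f+w$;
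2. every completed call at levels $1,\dots,\ell-1$ has margin $j\lambda$.

Let $\Sigma_j(\mathfrak h,f)$ be the indicator of this property, and define
$$a_j=\int_{\mathcal H_j}\mathbb E\big[\pi(\mathfrak h\mid f)\,\Sigma_j(\mathfrak h,f)\big]\,d\mathfrak h,$$
where the integral includes a sum over the discrete outcomes. This is the expected number of $j$-sound prefixes of the blind search in $\mathcal H_j$, so $a_0\le K$.

On $E_\ell$, the history just before the overflow lies in $\mathcal H_{M_\ell}$. It is $M_\ell$-sound, because $M_\ell\lambda\le\tau_{\ell'}$ for all $\ell'<\ell$. By (4),
$$\mathbb P[E_\ell]\le e^{M_\ell/4}\,a_{M_\ell}.\tag{5}$$

#### A.2.4 A shift that preserves the history

For $H\subseteq X$ with $|H|\le K$, convolve the indicator of $\{\mathrm{dist}_\infty(\cdot,H)\le(\ell-\frac12)h/L\}$ with a mollifier of radius $h/(2L)$. Let $\varphi_H$ be one minus the result. Then
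$$\chi_\ell\le\varphi_H\le\chi_{\ell-1}.\tag{6}$$
The function $1-\varphi_H$ is supported on a set of volume at most $K(2h)^p$, and its derivatives of order $m$ are $O((L/h)^m)$. Constants on $D$ have finite RKHS norm, so (F1) gives
$$\|\varphi_H\|_k\le C\sqrt K\,L^{\nu+p/2}h^{-\nu}\le Kh^{-\nu}.$$
The last step uses $K\ge A^{L+1}$ with $A$ large. Let $\mathcal G$ be the event that $|I(\varphi_H)|\le K^2h^{-\nu}$ for all such $H$. A union bound gives
$$\mathbb P[\mathcal G^c]\le2(N+1)^Ke^{-K^2/2}\le e^{-K}.$$

Fix $\mathfrak h\in\mathcal H_j$, and let $\varphi=\varphi_H$ for the set $H$ at the end of $\mathfrak h$. We claim that for $0\le t\le\lambda$ and $f'=f-e_\ell t\varphi$,
$$\pi(\mathfrak h\mid f)\,\Sigma_{j+1}(\mathfrak h,f)\le e\cdot\pi(\mathfrak h\mid f')\,\Sigma_j(\mathfrak h,f').\tag{7}$$
Assume that the left side is positive. Since $H$ only grows, (6) implies that $|f'-f|\le\lambda\chi_{\ell'}$ for every $\ell'<\ell$, with $\chi_{\ell'}$ taken at any time during $\mathfrak h$. We check each ingredient of (7).

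- *Soundness.* Nodes at level $\ell$ remain losing, since $e_\ell(f'-f)\le0$. Margins at lower levels fall by at most $\lambda$. Hence $\mathfrak h$ is $j$-sound for $f'$.
- *Indicators in (2).* A descent at a level at most $\ell$ opens a call below level $\ell$. That call is complete, because the next step is at level $\ell$. If it is a leaf call, then its location lies in $H$, where $f'=f$. Otherwise it has margin $j\lambda\ge0$ for $f'$. In both cases the indicator remains one.
- *Normalizers at level $\ell$.* The shift can only increase each $s_v$, so it can only decrease $Z$.
- *Normalizers at levels $\ell'<\ell$.* Each $s_v$ changes by at most $\lambda$, so $Z$ grows by a factor of at most $e^{\lambda/\tau_{\ell'}}\le e^{1/K}$. There are at most $K$ such steps.

This proves (7).

#### A.2.5 Each further descent is unlikely

Let $(u,w)$ be the call that takes the next step after $\mathfrak h\in\mathcal H_j$. Let $W(\mathfrak h,f)$ indicate that $u$ is losing at $f+w$ but not at $f+w+e_\ell R_\ell\chi_\ell$.

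Suppose the blind search has a $(j+1)$-sound prefix in $\mathcal H_{j+1}$. Cut it just before its last descent at level $\ell$. The result lies in $\mathcal H_j$ and is $(j+1)$-sound. It also has $W=1$, by condition 1 and the indicator in (2). Therefore
$$a_{j+1}\le Ke^{-K}+K\int_{\mathcal H_j}\mathbb E\big[\pi(\mathfrak h\mid f)\,\Sigma_{j+1}(\mathfrak h,f)\,W(\mathfrak h,f)\,\mathbf 1_{\mathcal G}\big]\,d\mathfrak h.\tag{8}$$

Take $t\in\{0,R_\ell,\dots,(K^2-1)R_\ell\}$. Then $t\le\lambda\le h^\nu K^{-3}$, so on $\mathcal G$ the Cameron–Martin factor for $e_\ell t\varphi$ is at least $e^{-1}$. Applying (7) and then (F2), the integrand in (8) is at most
$$e^2\,\mathbb E\big[\pi(\mathfrak h\mid f)\,\Sigma_j(\mathfrak h,f)\,W(\mathfrak h,f+e_\ell t\varphi)\big].\tag{9}$$

For fixed $\mathfrak h$ and $f$, at most one of these values of $t$ has $W(\mathfrak h,f+e_\ell t\varphi)=1$. Indeed, suppose that $t$ does and that $t'\ge t+R_\ell$. By (6), $t'\varphi\ge t\varphi+R_\ell\chi_\ell$, so $u$ is not losing at $f+e_\ell t'\varphi+w$.

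Averaging (9) over the $K^2$ values of $t$ and substituting into (8), we obtain
$$a_{j+1}\le Ke^{-K}+\frac{e^2}{K}\,a_j\le Ke^{-K}+e^{-1}a_j .$$
Since $a_0\le K$ and $M_\ell\le K$, it follows that $a_{M_\ell}\le3Ke^{-M_\ell}$. Together with (5), this proves (3). ∎

### A.3 Proof of Theorem 1 (upper bound)

For $j<J$ we have $\rho_j<1$ and $K_j\le1/\alpha$. It follows that $J\le A$ and $\log n=O(A\log A)$.

#### A.3.1 Existence of certificates

**Lemma 3.** *The function $f$ has a certificate with probability at least $1-e^{-A^2/3}$.*

*Proof.* Let $\Theta$ be the set of points of $V(0)+\alpha\mathbb Z$ within $A+1$ of $V(0)$, so that $|\Theta|\le e^A$. Consider any $\theta\in\Theta$, any sign, any $1\le j<J$, and any sets $H_1,\dots,H_{j-1}\subseteq X$ with $|H_i|\le K_i$. Apply Lemma 1 to the game whose rewards are shifted by
$$\pm\sum_{i<j}\rho_i\,\mathbf 1\{\mathrm{dist}_\infty(\cdot,H_i)>h_i\},$$
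with $h=h_j$ and $\Gamma=A^2K_{j-1}$. Then $K=K_j$, and the permitted perturbation is $h_j^\nu K_j^{-10L}\ge\rho_j$.

There are at most $(N+1)^{2K_{j-1}}\le e^{AK_{j-1}}$ choices of the sets. Hence, except with probability
$$2Je^{2A-A^2}+2Ne^{-A^2/2}\le e^{-A^2/3},$$
all of these applications succeed and $\max_X|f|\le A$.

On this event, choose $\theta\in\Theta$ with $V(f)<\theta\le V(f)+\alpha$. The applications with the plus sign provide, one after another, sets $H_1^+,\dots,H_{J-1}^+$ such that
$$V\Big(f+\sum_{j<J}\rho_j\,\mathbf 1\{\mathrm{dist}_\infty(\cdot,H_j^+)>h_j\}\Big)<\theta .$$
The minus sign and the threshold $\theta-\alpha$ similarly provide sets $H_j^-$ that keep the value at least $\theta-\alpha$. For $j<J$, let $F_j$ consist of the $j$-cells containing a point within distance $h_j$ of $H_j^+\cup H_j^-$. There are at most $m_j$ of them, and (1) follows by monotonicity. ∎

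This proof is constructive. On the same event, each search from Appendix A.2, cut off after $K_j$ steps, succeeds with probability at least $\frac12$. Success can be checked by evaluating the game. Repeating each search $A^2$ times implements Step 2 of Algorithm 1 in polynomial time, with total additional failure probability at most $2nJ2^{-A^2}$.

#### A.3.2 Accuracy of the estimate

We first ignore the abort rule. Each $g_i$ has the same marginal law as $f|_X$. Given the past, $g_i(x)-f(x)$ is a centered Gaussian with twice the posterior variance. Hence, except with probability $(n+1)e^{-A^2/3}+2nNJe^{-A^2/4}$, the functions $f,g_1,\dots,g_n$ all have certificates, and
$$|g_i(x)-f(x)|\le\rho_{j-1}\quad\text{whenever $x\in X$ lies in a $j$-cell refined before iteration $i$.}\tag{10}$$

Fix a certificate $(F_j)$ of $f$, with $r$ as in (1). Let $(F_j^i)$ and $r_i$ be the corresponding objects for $g_i$. Call iteration $i$ *$j$-useful* if $F_j$ and $F_j^i$ share a $j$-cell that has not yet been refined.

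We claim that every iteration with $|V(g_i)-V(f)|>3\alpha$ is useful for some $j$. Suppose that $V(g_i)>V(f)+3\alpha$; the other case is symmetric. By (1), $V(g_i-r_i)>V(f+r+\alpha)$. Monotonicity then gives a point $x\in X$ with
$$g_i(x)-f(x)>\alpha+r(x)+r_i(x).$$
Let $j$ be the least index with $x\in F_j\cap F_j^i$. If $j=1$, the right side is at least $\alpha=\rho_0$. If $j>1$, then $x$ lies outside $F_{j-1}$ or outside $F_{j-1}^i$, so the right side is at least $\rho_{j-1}$. By (10), the $j$-cell containing $x$ is unrefined. This proves the claim.

Whenever a $j$-useful iteration selects scale $j$, it refines a new cell of $F_j$. This can happen at most $m_j$ times. Usefulness is determined before the selection, which uses fresh randomness. The probability of $4m_J$ or more $j$-useful iterations is therefore at most
$$\mathbb P\big[\mathrm{Bin}(4m_J,m_j/m_J)\le m_j\big]\le e^{-m_j}.$$
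If this happens for no $j$, then fewer than $4Jm_J<n/2$ iterations are useful, and the median is within $3\alpha$ of $V(f)$.

Scale $j$ is selected at most $9Jm_j$ times in expectation, so it causes an abort with probability at most $e^{-m_j}$. Since $m_j\ge A^4$, the total failure probability is at most $e^{-A}\le\xi/(2N)$.

#### A.3.3 Number of samples and choice of move

By the definition of $h_j$, we have $h_j^\nu/\rho_{j-1}\le2^\nu K_1^\kappa K_j^{10L}$. Since $10Lp/\nu=2\kappa-2$, Lemma 2 bounds the cost of refining one $j$-cell by
$$C\,(AK_1^\kappa)^{p/\nu}K_j^{2\kappa-2}\cdot\frac{(1+\sigma^2)A^2}{\alpha^2K_{j-1}^{2\kappa}}=\frac{C(1+\sigma^2)}{\alpha^2K_j^2}\,(AK_1^\kappa)^{2+p/\nu}.$$
At most $18Jm_j^2\le CJK_j^2$ cells are refined at scale $j$. Summing over $j$, Algorithm 1 takes at most $(1+\sigma^2)\alpha^{-2}A^{CL^2}$ samples.

Fix the halving scheme in advance. It involves fewer than $2N$ restricted games. Associate with each of them its own run of Algorithm 1, with its own noise and internal randomness. With probability at least $1-\xi$, all of these runs are accurate to within $3\alpha$.

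CertOpt executes at most $2\lceil\log_2N\rceil$ of the runs. Each halving lowers the best remaining value by at most $6\alpha$, so the final move is $\eta$-optimal. Finally, $A=O(L+\log\frac N{\eta\xi})$, which gives the stated bound. ∎

### A.4 Proof of Corollary 1

Set $\delta=(c\eta\xi)^{2/\min(\nu,1)}$. By (F3) and Markov's inequality, with probability at least $1-\xi/2$, the function $f$ varies by at most $\eta/6$ over distances up to $\delta$.

Choose sets $S(x_i)$, $i\le\mathcal C(\delta)$, that form a $\delta$-cover. Round the points of each set to a grid that is $\delta$-dense in $D$. The rounded sets define a depth-two game of size at most $\mathcal C(\delta)+C\delta^{-p}$. An $\eta/2$-optimal move in this game has $\epsilon$-regret at most $\eta/2+3\cdot\eta/6=\eta$, so Theorem 1 gives the first assertion.

For the expectation, take $\xi=\eta^2$. Since $r_\epsilon\le2\|f\|_\infty$, the Cauchy–Schwarz inequality gives $\mathbb E[r_\epsilon]\le C\eta$.

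Finally, let $d$ be induced by a norm, and suppose that $\|x-x'\|=b>0$ and $y\in S(x)$. The point $x'+\frac{\epsilon}{\epsilon+b}(y-x')$ lies in $S(x')$ by convexity of $D$, and it is within $b$ of $y$. Thus $x\mapsto S(x)$ is Lipschitz, and $\mathcal C(\delta)=O(\delta^{-p})$. ∎

### A.5 Proof of Theorem 2 (lower bound)

**A two-point bound.** Suppose that $\varphi$ lies in the RKHS, $|\varphi|\le1$, and with probability at least $q$ no answer is correct for both $f$ and $f+t\varphi$. Consider an algorithm that fails with probability at most $\xi$.

By (F2) and Pinsker's inequality, it fails with probability at most $\xi+t\|\varphi\|_k/2$ when the objective is $f+t\varphi$. Given $f$, the laws of its answer under the two objectives are within $t\sqrt T/(2\sigma)$ in total variation, by the chain rule and Pinsker's inequality. Hence
$$q\le2\xi+\frac{t\|\varphi\|_k}{2}+\frac{t\sqrt T}{2\sigma}.\tag{11}$$
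For value estimation, take $\varphi=1$, $t=3\eta$ and $q=1$. For the $\epsilon$-regret, it remains to find a fixed $\varphi$ and $q>0$ that work with $t=O(\eta)$.

**A peak with two competing perturbations.** Translate $D$ to $[-\frac12,\frac12]^p$. Choose $a\in(0,1]$ with $(1+a)\epsilon^2<\frac14$, and set $f_0(y)=-\|y\|_2^2-ay_1^2$.

The robust value of $f_0$ at the origin is $-(1+a)\epsilon^2$. If the $\epsilon$-ball around $x$ lies in $D$, averaging over the perturbations $(\pm\epsilon,0,\dots,0)$ shows that the robust value at $x$ is smaller by at least $\|x\|_2^2$. Otherwise, $S(x)$ meets the boundary of $D$, and the robust value is at most $-\frac14$.

Define the caps $U_\pm=\{u:\|u\|_2\le\epsilon,\ \pm u_1\ge\epsilon/2\}$. On the rest of the $\epsilon$-ball, $f_0\ge-(1+a/4)\epsilon^2$. We can therefore choose $r_0\le\epsilon/4$, and then $\delta>0$, so that the following hold whenever $\|g-f_0\|_{C^1}\le2\delta$ and $\eta\le\delta$:

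1. Every point with $\epsilon$-regret at most $\eta$ for $g$ has norm at most $r_0/2$.
2. For $\|x\|_2\le r_0$, the robust value of $g$ at $x$ is $\min(m_+,m_-)$, where $m_\pm=\min_{x+U_\pm}g$.
3. For such $x$, we have $\mp\partial_1g\in[\epsilon/4,3]$ on $x+U_\pm$.

Let $\eta$ be small and $\|x\|_2\le r_0/2$. Increasing $x_1$ by $8\eta/\epsilon$ raises $m_-$ by at least $2\eta$ and lowers $m_+$ by at most $24\eta/\epsilon$. If $m_+-m_-\ge26\eta/\epsilon$, this improves the robust value by at least $2\eta$. By symmetry, every point with regret at most $\eta$ satisfies
$$|m_+-m_-|<26\eta/\epsilon.$$

Take a smooth $\varphi$ with values in $[0,1]$, equal to $1$ for $y_1\ge\epsilon/4$ and to $0$ for $y_1\le-\epsilon/4$. Let $t=52\eta/\epsilon$. Adding $t\varphi$ increases $m_+-m_-$ by exactly $t$. If $\|f-f_0\|_{C^1}\le\delta$ and $\eta$ is small, it follows that no point has regret at most $\eta$ for both $f$ and $f+t\varphi$. By (F3), this event has a probability $q>0$ that does not depend on $\eta$. The theorem now follows from (11). ∎

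### A.6 Proof of Theorem 3 (deep games)

**Independent local components.** Let $x_1,\dots,x_n$ be a grid in $D$ of spacing $h$. Let $\psi_i$ be translates of a fixed smooth bump rescaled by $h$, with disjoint supports and $\psi_i(x_i)=1$. By (F1) and interpolation,
$$\Big\|\sum_ic_i\psi_i\Big\|_k\le Ch^{-\nu}\|c\|_2.$$
Set $s=\eta^{2/5}$ and $h=(Cs)^{1/\nu}$, so that $n\ge c\eta^{-2p/(5\nu)}$. Then $k-s^2\sum_i\psi_i\otimes\psi_i$ is positive semidefinite. We may therefore write
$$f=f'+s\sum_i\zeta_i\psi_i,$$
where the $\zeta_i$ are independent standard Gaussians, independent of $f'$. Call $f'$ *typical* if $\frac1n\sum_if'(x_i)^2\le100$. This has probability at least $0.99$.

**A random game.** Let $a=\lfloor\log_2\frac1\eta\rfloor$, and let $M=2^w$ be the least power of two that is at least $\eta^{1.8-p/(5\nu)}$. The game has $M$ moves. The value $G_i$ of move $i$ is the minimum of $w$ separate recursive median-of-three trees of height $a$. A median of three is the maximum of the pairwise minima, so the depth is $2a+2$.

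Give each leaf an independent uniform grid location and an independent $\mathcal N(0,1)$ reward. There are $Mw3^a=o(\sqrt n)$ leaves, so their locations are distinct with probability $1-o(1)$. In the calculations below we give each leaf its own variable $\zeta$. This agrees with the true model whenever the locations are distinct.

**No move is a likely winner.** Fix a typical $f'$. The leaf values are then i.i.d., with density at most $1$ and a median $\theta$ satisfying $|\theta|\le15$. Each tree is at least $\theta$ with probability $\frac12$, so
$$\mathbb P[V<\theta\mid f']=(1-1/M)^M\le e^{-1}.$$

Resample all the variables $\zeta$, keeping the locations and rewards. Let $\varrho_i$ be the correlation between the indicators that a subtree of height $i$ is at least $\theta$ before and after resampling.

At least three quarters of the grid points have $|f'|\le20$. A leaf therefore has $|f'(x_u)+b_u-\theta|\le s$ with probability at least $cs$, which gives $0\le\varrho_0\le1-cs$. The majority of three satisfies $\varrho_{i+1}=(3\varrho_i+\varrho_i^3)/4$, so
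$$\frac{\varrho_{i+1}}{1-\varrho_{i+1}}=\frac{3+\varrho_i^2}{4+\varrho_i+\varrho_i^2}\cdot\frac{\varrho_i}{1-\varrho_i}\le\frac34\cdot\frac{\varrho_i}{1-\varrho_i}.$$
It follows that $\varrho_a\le C(3/4)^a/s\le C\eta^{0.01}$.

The map $q\mapsto3q^2-2q^3$ has slope at most $\frac32$. Hence a tree has its value in $[\theta-\eta,\theta)$ with probability at most $(3/2)^a\eta\le\eta^{0.4}$.

Let $P_i=\mathbb P[G_i\ge\theta-\eta\mid f',\text{game}]$. Since $w=O(\log\frac1\eta)$, for small $\eta$ we obtain
$$\mathbb E[P_i^2\mid f']\le\Big(\frac{1+\varrho_a}{4}+2\eta^{0.4}\Big)^w\le\frac2{M^2}.\tag{12}$$

**Counting queries.** Fix a game with distinct locations. Reveal to the algorithm $f'$ and every $\zeta_i$ that belongs to no leaf. Each query then involves the hidden variables of at most one move. We say that this move is *opened*, and we reveal all of its variables. We also open the reported move, so at most $T+1$ moves are opened.

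Given $f'$, whether a move is opened is independent of its own variables. The conditional probability that some opened move has $G_i\ge\theta-\eta$ is therefore at most
$$\mathbb E\Big[\sum_{i\text{ opened}}P_i\ \Big|\ f'\Big]\le\Big((T+1)\sum_iP_i^2\Big)^{1/2}.$$
If $V\ge\theta$, success requires such a move. Averaging over games and using (12), we find a game on which every algorithm with $T$ queries succeeds with probability at most
$$(1+o(1))\Big(0.01+e^{-1}+\sqrt{2(T+1)/M}\Big).$$
For $T=\lceil\eta^{2-p/(5\nu)}\rceil=o(M)$, this is less than $\frac12$. ∎

## B Details on Variations from Section 4

The proof of Corollary 1 uses only the family of perturbation sets. For unknown parameters and robust estimation, these sets have the form $\{x\}\times\Theta_0$ with $\Theta_0$ fixed, so they depend on $x$ in a Lipschitz manner. For group identification, the covering number is at most the number of groups. For recourse, restricting each variable to a grid of spacing $\delta$, as in Appendix A.4, gives a game of fixed depth and polynomial size.

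For risk measures, monotonicity and translation equivariance give
$$\Phi(z)=\max_{b\in\mathbb R^m}\ \min_{i\le m}\big(z_i-b_i+\Phi(b)\big).$$
Indeed, every term in the maximum is at most $\Phi(z)$, and $b=z$ attains it. By (F3), we may assume that $\|f\|_\infty\le C/\xi$. Restricting $b$ to a grid of spacing $\eta$ covering this range then changes the maximum by at most $\eta$. After $x$ is also discretized, the pairs $(x,b)$ are the moves of a depth-two game with $\log N=O(m\log\frac1{\eta\xi})$, and Theorem 1 applies.

For mixed strategies, Carathéodory's theorem provides an optimal distribution supported on at most $m+1$ points. Discretize these points $x_i$ and their weights $q_i$. For each choice, the objective $\min_j\sum_iq_if(x_i,\theta_j)$ is a nondecreasing, translation-equivariant function of $m(m+1)$ values of $f$. The same representation gives a depth-two game with $\log N=O(m^2\log\frac m{\eta\xi})$.
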